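# When the nonparametric empirical Bayes classifier fails, and how to refit it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classifier of Dicker and Zhao estimates the distribution of the feature means in each class by nonparametric maximum likelihood (NPMLE) and plugs the estimates into the Bayes rule. We ask how easy a problem must be for this classifier to solve it. There are $N\to\infty$ features and a fixed number $n$ of training vectors per class, and one class has mean zero. We show that the classifier is asymptotically a coin toss until the information available to the Bayes rule reaches $N^{1/(2n+2)}$, up to logarithms. This threshold is sharp when the feature means take boundedly many values. For a common mean shift we find the exact limiting error rate. We then show that refitting the NPMLE with the test vector included removes the polynomial loss. For arbitrary pairs of priors supported on a range of order $\sqrt{\log N}$, the refitted rule needs at most a factor $\log^2N$ more information than any rule that treats the two labels symmetrically.

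## 1. Introduction

Empirical Bayes methods based on the Kiefer–Wolfowitz NPMLE usually pay only a logarithmic price for not knowing the prior. This is true for estimating a Gaussian mixture density (Ghosal and van der Vaart, 2001) and a vector of normal means (Jiang and Zhang, 2009). Dicker and Zhao (2014) proved a nearly parametric Hellinger rate for the grid approximation of Koenker and Mizera (2014), and used that approximation to build a high-dimensional classifier. It is natural to expect that their classifier also pays a logarithmic price.

Earlier theory for empirical Bayes classifiers gives sufficient conditions for small error, mostly for linear rules with shrinkage estimates of the means (Ouyang and Liang, 2017; Park, Baek and Park, 2022; Kim, Park and Park, 2022). The abstract of the journal version, Dicker and Zhao (2016), also reports control of the error of one of its classifiers; we have not seen that text. Ingster, Pouet and Tsybakov (2009) found the optimal boundary for sparse shifts when it is known which class has mean zero. We know of no earlier result that locates the boundary of the NPMLE classifier itself.

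We have two main findings. First, the price paid by the plug-in classifier is polynomial, and we identify its exponent. The loss comes from tiny spurious atoms of the NPMLE, far from the true support. Recent work shows that the NPMLE adapts to finitely supported priors when it is confined to a fixed compact set (Zhang and Volgushev, 2026; Han, Shen and Wu, 2026). The atoms that matter here escape every compact set, and we prove a limit theorem for them. Second, a likelihood ratio version of the classifier, which needs no tuning, is optimal up to logarithms.

Section 2 gives the setting. Section 3 treats the plug-in rule, and Section 4 the refitted rule. Section 5 compares them for sparse signals, and Section 6 concludes. The theorems are proved in the Supplementary Material.

## 2. High-dimensional classification using the NPMLE

### 2.1 Setting

For $k=0,1$ we observe $n$ training vectors from $N(\mu^k,I_N)$. We also observe a test vector $X\sim N(\mu^Y,I_N)$, where $P(Y=1)=1/2$. The error rate of a rule $\hat Y$ is $R(\hat Y)=P(\hat Y\ne Y)$. Throughout, $n\geq1$ is fixed and $N\to\infty$.

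Unless otherwise stated, the results cover two designs.

* In the *random design*, the $\mu_j^k\sim F^k$ are independent. Dicker and Zhao derive their rule in this model.
* In the *fixed design*, $\mu^0=0$ and $\mu^1$ is deterministic, as in their simulations. Then $F^0=\delta_0$, and $F^1$ is the empirical distribution of the $\mu^1_j$.

The priors may depend on $N$. We assume they are supported on $[-M\sqrt{\log N},M\sqrt{\log N}]$ for a constant $M$.

Let $\phi$ be the standard normal density, and put
$$P_F^i(x_1,\dots,x_i)=\int\prod_{l\le i}\phi(x_l-\mu)\,dF(\mu).$$
The data on feature $j$ are $\omega_j=(x^0,x^1,x)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. Given $Y=y$, their density averaged over $j$ is $\pi_F^y$, where $F=(F^0,F^1)$ and
$$\pi_F^0=P_{F^0}^{n+1}(x^0,x)P_{F^1}^n(x^1),\qquad \pi_F^1=P_{F^0}^n(x^0)P_{F^1}^{n+1}(x^1,x).$$
Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and
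$$J=NH^2(\pi_F^0,\pi_F^1).$$
In the random design the Bayes error is at most $e^{-J/2}$, and it tends to zero exactly when $J\to\infty$.

### 2.2 The plug-in rule

Let $\hat F^k$ maximize the likelihood of the class $k$ training data over priors on $K+1$ equally spaced points spanning the range of the feature averages. Any $K\ge\lfloor\sqrt N\rfloor$ is allowed, as is the exact NPMLE. The Dicker–Zhao rule is
$$\hat Y_{\rm plug}=\mathbf 1\Big\{\prod_j\pi^1_{\hat F}(\omega_j)>\prod_j\pi^0_{\hat F}(\omega_j)\Big\}.$$

## 3. Theory for the plug-in rule

Define
$$\gamma=\frac1{2n+2},\qquad \alpha=\frac{2n+1}{n+1},\qquad a_N=\frac{\pi}{\sin\{\pi/(n+1)\}}\cdot\frac{N^\gamma}{\sqrt{2\pi\alpha\log N}}.$$

**Theorem 1.** *Suppose that $F^0=\delta_0$.*

*(a) There is $C=C(n,M)$ such that, if $J\le N^\gamma(\log N)^{-C}$, then $R(\hat Y_{\rm plug})\to1/2$. In fact, with probability tending to one, $\hat Y_{\rm plug}$ equals a function of the training data alone.*

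*(b) There is $C=C(n,M,d)$ such that, if $F^1$ has at most $d$ atoms and $J\ge N^\gamma(\log N)^{C}$, then $R(\hat Y_{\rm plug})\to0$.*

Part (a) holds for every shape of $F^1$. The rule can therefore ignore the test vector in problems whose Bayes error is $\exp(-N^{\gamma-o(1)})$.

For a common shift we can remove the logarithmic gap. Let $W$ be the centered stationary Gaussian process on $\mathbb R$ with covariance $\kappa(s)=e^{-s^2/2}$. We show in Section S3 that almost surely there is exactly one nonnegative, locally finite measure $\nu$ such that
$$\kappa*\nu\ge W\ \text{ on }\mathbb R,\qquad \kappa*\nu=W\ \text{ on }\operatorname{supp}\nu. \tag{1}$$
Put $Z=\int e^{-(2n+1)s^2/(2n)}\,d\nu(s)$, and let $Z_1,\dots,Z_4$ be independent copies of $Z$.

**Theorem 2.** *Suppose that $\mu^0=0$ and $\mu^1=\Delta N^{-1/2}(1,\dots,1)$, where $\Delta>0$ may depend on $N$. Then*
$$R(\hat Y_{\rm plug})=P\Big(Z_1^\alpha+Z_2^\alpha-Z_3^\alpha-Z_4^\alpha>\frac{\Delta^2}{2a_N}\Big)+o(1).$$
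*In particular, $R(\hat Y_{\rm plug})\to0$ if and only if $\Delta^2\sqrt{\log N}/N^{\gamma}\to\infty$.*

The Bayes error in this problem is $\Phi(-\Delta/2)$.

The mechanism is as follows. Measure means in units of $n^{-1/2}$. On pure noise, the NPMLE puts mass of order $N^{-1/2}e^{-t^2/2}$ near $t=\pm\{n\log N/(2n+1)\}^{1/2}$. With $n$ observations per feature, this mass is barely detectable. With $n+1$ observations, it predicts about $a_N$ large feature averages that do not occur. Each class therefore loses a random amount of predictive log-likelihood, of order $a_N$, and the rule selects the class that loses less.

## 4. Refitting with the test vector

For a set $\mathcal S$ of vectors, let $\mathcal L(\mathcal S)$ be the maximized mixture log-likelihood when all of them are assigned to one class. It is computed from their feature averages and residual sums of squares, using the NPMLE of Section 2.2. With training sets $\mathcal S^0,\mathcal S^1$, define
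$$\hat Y_{\rm refit}=\mathbf 1\big\{\mathcal L(\mathcal S^0)+\mathcal L(\mathcal S^1\cup\{X\})>\mathcal L(\mathcal S^0\cup\{X\})+\mathcal L(\mathcal S^1)\big\}.$$
This costs two more convex fits per test vector. The principle is the likelihood ratio criterion of Anderson (1958); see also Gutman (1989). The rules of Ingster, Pouet and Tsybakov (2009) for fixed $n$ also pool test and training data.

Let $\pi_{(a)}$ be the density of $2n+1$ independent $N(a,1)$ variables, and put
$$D=\min_{y\in\{0,1\}}\ \inf_{a\in\mathbb R}NH^2(\pi^y_F,\pi_{(a)}).$$
Thus $D$ measures how far the data are from noise with a constant mean. Call a possibly randomized rule *symmetric* if exchanging the training sets reverses its answer in distribution. Both NPMLE rules are symmetric, apart from ties.

**Theorem 3.** *Let $F^0$ and $F^1$ be any priors as in Section 2.1.*

*(a) There is $C=C(n,M)$ such that $R(\hat Y_{\rm refit})\to0$ whenever $D\ge C\log^2N$.*

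*(b) In the random design, if $D$ is bounded, every symmetric rule has $R\ge\{1/8-o(1)\}e^{-8D}$.*

So, up to a factor $\log^2N$, classification is possible exactly when the data can be told apart from constant-mean noise under either label. Randomly exchanging the training sets symmetrizes any rule. Hence (b) also bounds the error of an arbitrary rule at the worse of $(F^0,F^1)$ and $(F^1,F^0)$.

## 5. Sparse signals

Let $F^0=\delta_0$ and $F^1=(1-N^{-\beta})\delta_0+N^{-\beta}\delta_\tau$, where $1/2<\beta<1$ and $\tau=\sqrt{2r\log N/n}$ with $r>0$. The detection boundary of Ingster (1997) and Donoho and Jin (2004) is
$$\varrho(\beta)=\begin{cases}\beta-1/2,&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$

**Corollary 1.** *In the random design, each rule below has error tending to zero if $r$ exceeds the stated value, and error bounded away from zero if $r$ is smaller.*

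| Rule | Critical value of $r$ |
|---|---|
| Bayes rule | $\frac n{n+1}\varrho(\beta)$ |
| Refitted rule, and the best symmetric rule | $\varrho(\beta)$ |
| Plug-in rule, $\beta<1-\gamma$ | $\frac n{n+1}(1-\gamma)\varrho\big(\frac\beta{1-\gamma}\big)$ |
| Plug-in rule, $\beta>1-\gamma$ | $\infty$ |

*Proof.* Laplace's method gives the standard formula $H^2(P^n_{F^1},\phi^{\otimes n})=N^{-\mathcal E(\beta,r)+o(1)}$ (see Cai and Wu, 2014). Here $\mathcal E$ equals $2\beta-2r$ for $r\le\beta/3$, equals $(\beta+r)^2/(4r)$ for $\beta/3\le r\le\beta$, and equals $\beta$ for $r\ge\beta$.

Let $A=NH^2(P^n_{F^1},\phi^{\otimes n})$. Taking $y=a=0$ shows that $D\le A$. The triangle inequality for the two training marginals shows that $D\ge A/4$. By (S5) below, $J=N^{1-\mathcal E(\beta,(1+1/n)r)+o(1)}$.

The function $\mathcal E$ is homogeneous of degree one, and $1-\mathcal E(\beta,r)$ has the sign of $r-\varrho(\beta)$. Now apply Theorems 1 and 3. $\square$

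The first row is the boundary of Ingster, Pouet and Tsybakov (2009). The plug-in boundary lies above $\varrho$ and touches it only at $\beta=(3n+1)/(4n+2)$. At that point the true signal has the same location and weight as the spurious atoms.

## 6. Discussion

A nearly parametric rate for the mixture density does not make the plug-in classifier nearly optimal. The classifier evaluates the estimated prior at a lower noise level than the one at which it was fitted. Refitting avoids that extrapolation.

The loss is largest for very small training sets: $\gamma=1/4$ when $n=1$. For $n=25$ it is $\gamma=1/52$, so our results do not conflict with the simulations of Dicker and Zhao. We have not treated growing $n$, or the dependent class means considered by Feng and Dicker (2016). We also do not know whether Theorem 1(b) holds without a bound on the number of atoms.

# Supplementary material

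## S1. Preliminaries

Put $L=\log N$ and $\rho=\sqrt{1+1/n}$. Constants $c,C>0$ depend only on $n$ and $M$, and on $d$ where it appears. The symbol $\Lambda$ stands for $L^C$. All three may change from line to line, and $N$ is always large. "With high probability" means with probability tending to one.

We use the scale $t=\sqrt n\mu$ and write $G^k,\hat G^k$ for the rescaled priors and estimates. Set
$$U_j^k=\sqrt n\,\bar X_j^k,\qquad V_j^k=(n\bar X_j^k+X_j)/\sqrt{n+1},$$
where $\bar X_j^k$ is the class $k$ training average of feature $j$. Define
$$p_G(u)=\int\phi(u-t)\,dG,\quad q_G(v)=\int\phi(v-\rho t)\,dG,\quad f_G=p_G/\phi,\quad g_G=q_G/\phi.$$
Then $\pi_F^y/\pi_{(0)}=g_{G^y}(V^y)f_{G^{1-y}}(U^{1-y})$.

Let $T=(10+2M\sqrt{n+1})\sqrt L$ and $I=[-3T,3T]$, and let $\mathcal G$ be the set of distributions on $[-T,T]$. With high probability all $U_j^k,V_j^k$ lie in $[-T,T]$, so all fitted priors lie in $\mathcal G$. For $G\in\mathcal G$, both $|\log p_G(x)|$ and $|\log q_G(x)|$ are at most $C(L+x^2)$. The complement of $I$ contributes $O(N^{-10})$ to the Hellinger and log-likelihood integrals below, and we ignore it.

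Each grid fit is within $CL$ of the unrestricted maximum log-likelihood. To see this, note that an unrestricted maximizer is supported in the range of the data. Split each of its atoms between the two adjacent grid points, preserving the mean. By Jensen's inequality, each log density falls by at most $(2T/K)^2/8$. (Compare Soloff, Guntuboyina and Sen, 2025.)

Let $p,p'$ be two of the densities $p_G,q_G$, with priors in $\mathcal G$, and let $\psi=\log(p'/p)$. Both $\log^2x$ and $x-1-\log x$ are at most $C(1+|\log x|)^2(\sqrt x-1)^2$. Hence
$$H^2(p,p')\le-\int\psi p,\qquad -\int\psi p+\int\psi^2p\le\Lambda\{H^2(p,p')+1/N\}. \tag{S1}$$

The next lemma follows the method of Wong and Shen (1995) and Ghosal and van der Vaart (2001).

**Lemma S1.** *Given $Y=y$, the following hold with high probability.*

*For $z=0,1$ and all pairs $F'$ whose rescaled priors lie in $\mathcal G$,*
$$\sum_j\log\frac{\pi^z_{F'}}{\pi_F^y}(\omega_j)\le-NH^2(\pi^z_{F'},\pi^y_F)+CL^2. \tag{S2}$$

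*For $k=0,1$,*
$$NH^2(p_{\hat G^k},p_{G^k})\le CL^2. \tag{S3}$$

*If $(S_j)$ is one of the samples $(U_j^k)$ or $(V_j^k)$, with average density $w$, then for all $\psi$ as in (S1),*
$$\Big|\sum_j\psi(S_j)-N\int\psi w\Big|\le\Lambda\Big\{1+\Big(N\int\psi^2w\Big)^{1/2}\Big\}. \tag{S4}$$

*Proof.* Let $x\in I$. Cauchy's estimate on $|t|=2T$ bounds the coefficient of $(t/T)^i$ in $\phi(x-t)$ or $\phi(x-\rho t)$ by $N^C2^{-i}$. Also $p_G,q_G\ge N^{-C}$ on $I$. So the first $C'L$ moments of $t/T$, rounded to precision $N^{-C'}$, determine $\log p_G$ and $\log q_G$ on $I$ to within $N^{-2}$. It therefore suffices to treat $e^{CL^2}$ priors.

For a fixed density $\pi'$, independence and the arithmetic–geometric mean inequality give
$$E\prod_j(\pi'/\pi_F^y)^{1/2}(\omega_j)\le\exp\{-NH^2(\pi',\pi_F^y)/2\}.$$
Markov's inequality and a union bound prove (S2). The same bound for $p_G/p_{G^k}$, together with the near-maximality of the grid fit, proves (S3). Bernstein's inequality for $\psi\mathbf 1_I$ and a union bound prove (S4). $\square$

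**Lemma S2.** *Let $\phi_a=\phi(\cdot-a)$. For any prior $F$,*
$$H(P_F^{n+1},\phi_a^{\otimes(n+1)})\le(n+1)H(P_F^{n+1},P_F^n\otimes\phi_a).$$

*Proof.* By marginalization, $H(P_F^{i+1},P_F^i\otimes\phi_a)$ is nondecreasing in $i$. Replace one coordinate at a time and use the triangle inequality. $\square$

Put $B(G)=NH^2(q_G,\phi)$. If $F^0=\delta_0$, then $J=NH^2(P_{F^1}^{n+1},P_{F^1}^n\otimes\phi)$. The triangle inequality and Lemma S2 give
$$J/4\le B(G^1)\le(n+1)^2J. \tag{S5}$$
For $0\le\lambda\le\rho$, the density $w=\int\phi(\cdot-\lambda t)\,dG$ is obtained from $q_G$ by an Ornstein–Uhlenbeck kernel, which fixes $\phi$. Therefore
$$NH^2(w,\phi)\le B(G). \tag{S6}$$

## S2. Passing from $n$ to $n+1$ observations

Let $v_*=\sqrt{\alpha L}$, and let $\bar v$ be $v$ clipped to $[-v_*-1,v_*+1]$. Define
$$m(v)=N^{-1/2}e^{-n\bar v^2/(4n+2)}=N^{\gamma-1}e^{-n(\bar v^2-v_*^2)/(4n+2)}.$$
For $|v|\le v_*$ we have
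$$m(v)^2/\phi(v)=\sqrt{2\pi}\,N^{\gamma-1}e^{(v^2-v_*^2)/(4n+2)}. \tag{S7}$$

**Lemma S3.** *Let $G,G_\circ\in\mathcal G$, where $G_\circ$ has at most $d$ atoms and $NH^2(p_G,p_{G_\circ})\le CL^2$. Put $B=B(G_\circ)$ and $\varepsilon(u)=\{p_{G_\circ}(u)/N\}^{1/2}+1/N$. Then*
$$\Big|\int t^i\phi(u-t)\,d(G-G_\circ)\Big|\le\Lambda\varepsilon(u)\qquad(0\le i\le2d,\ |u|\le4T), \tag{S8}$$
$$|q_G(v)-q_{G_\circ}(v)|\le\Lambda\{m(v)+\sqrt{BN^\gamma}/N\}\qquad(v\in I), \tag{S9}$$
$$NH^2(q_G,q_{G_\circ})\le\Lambda\{N^\gamma+\sqrt{BN^\gamma}\}. \tag{S10}$$

*Proof.* On $I_u=[u-1/T,u+1/T]$, each $p_G$ varies by at most a constant factor, because $|(\log p_G)'|\le6T$. The triangle inequality in $L^2(I_u)$ then gives, for any two priors in $\mathcal G$,
$$p_G(u)\le C\{p_{G'}(u)+TH^2(p_G,p_{G'})\}. \tag{S11}$$
It follows that $\|p_G-p_{G_\circ}\|_{L^2(I_u)}\le\Lambda\varepsilon(u)$.

The function $p_G-p_{G_\circ}$ is entire and is bounded by $2$ on the unit disc about $u$. Its Taylor polynomial of degree $\lceil L\rceil$ therefore approximates it on $I_u$ to within $N^{-2}$. By the Nikolskii and Markov inequalities, the derivatives of this polynomial of orders $0,\dots,2d$ are at most $\Lambda$ times its $L^2(I_u)$ norm. The integrals in (S8) are linear combinations of these derivatives at $u$, with coefficients polynomial in $u$. This proves (S8).

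Completing the square gives
$$\phi(v-\rho t)=e^{n(v-\rho u)^2/2}\,\theta(t)\,\phi(u-t),\qquad\theta(t)=e^{-\{t-n(\rho v-u)\}^2/(2n)}.$$
The derivatives of $\theta$ are bounded uniformly in $u$ and $v$. We now use Hermite interpolation, as in the moment comparisons of Wu and Yang (2020). Let $Q$ match $\theta$ and $\theta'$ at the atoms $\tau_i$ of $G_\circ$, with minimal degree, and let $\Omega(t)=\prod_i(t-\tau_i)^2$. Newton's formula shows that $Q$ has coefficients at most $\Lambda$ and that $|\theta-Q|\le C\Omega$. Since $\Omega$ vanishes on the atoms,
$$\Big|\int\theta\,\phi(u-t)\,d(G-G_\circ)\Big|\le\Big|\int Q\,\phi(u-t)\,d(G-G_\circ)\Big|+C\int\Omega\,\phi(u-t)\,d(G-G_\circ)\le\Lambda\varepsilon(u).$$
By (S6) and (S11), $p_{G_\circ}(u)\le\Lambda\{\phi(u)+B/N\}$. Thus
$$|q_G-q_{G_\circ}|(v)\le\Lambda e^{n(v-\rho u)^2/2}\big\{\sqrt{\phi(u)/N}+\sqrt{1+B}/N\big\}.$$
Choose $\rho u=v+\bar v/(2n+1)$. The first term is then at most $\Lambda m(v)$. The exponential factor is at most $N^{\gamma n/(2n+1)+o(1)}\le N^{\gamma/2}$. Since $m\ge N^{\gamma/2-1}$, we obtain (S9).

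Finally we bound $(\sqrt{q_G}-\sqrt{q_{G_\circ}})^2$ on $I$. Where $|v|>v_*$ or $m\le\sqrt{BN^\gamma}/N$, it is at most
$$|q_G-q_{G_\circ}|\le\Lambda(N^\gamma+\sqrt{BN^\gamma})/N.$$
Elsewhere $|q_G-q_{G_\circ}|\le\Lambda m$, and (S7) applies. If $q_{G_\circ}\ge\phi/4$, we use the bound $\Lambda m^2/\phi\le\Lambda N^{\gamma-1}$. If $q_{G_\circ}<\phi/4$, we use $\Lambda m\le\Lambda N^{(\gamma-1)/2}|\sqrt\phi-\sqrt{q_{G_\circ}}|$. Integration over $I$ and the Cauchy–Schwarz inequality give (S10). $\square$

## S3. The NPMLE of pure noise

The process $W$ is familiar from tests of homogeneity (Hartigan, 1985; Bickel and Chernoff, 1993). Jiang and Zhang (2019) studied the divergence of the corresponding nonparametric likelihood ratio. Here we need the limit of the estimator itself.

**Lemma S4.** *Almost surely, (1) has at most one solution. If a solution exists almost surely, then $Z$ is positive, has no atoms, and is unbounded.*

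*Proof.* By the equality in (1), any solution satisfies
$$\nu[i,i+1]\le e^{1/2}\sup_{[i,i+1]}|W|=O\big(\sqrt{\log(2+|i|)}\big).$$
Let $\xi=\nu-\nu'$ be the difference of two solutions. Then $\kappa*\xi\le0$ on $\operatorname{supp}\nu$ and $\kappa*\xi\ge0$ on $\operatorname{supp}\nu'$. Hence $\int\chi^2(\kappa*\xi)\,d\xi\le0$ for the cutoff $\chi(s)=\min\{1,(2-|s|/A)_+\}$. Symmetrizing, as in the IMS localization formula (Cycon et al., 1987), gives
$$\iint\kappa(s-s')\chi(s)\chi(s')\,d\xi\,d\xi\le\frac12\iint\kappa(s-s')\{\chi(s)-\chi(s')\}^2\,d|\xi|\,d|\xi|=O\Big(\frac{\log A}A\Big).$$
Since $\kappa$ is positive definite, the left side is at least $\{\kappa*(\chi\xi)(s)\}^2$ for every $s$. Letting $A\to\infty$ gives $\kappa*\xi=0$. Gaussian convolution is injective on tempered distributions, so $\xi=0$.

The set of pairs satisfying (1) is Borel. By uniqueness, $\nu$ is therefore a measurable function of $W$ that commutes with translations. So
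$$Z(s)=\int e^{-(1+\rho^2)(s'-s)^2/2}\,d\nu(s')$$
is a stationary process with real-analytic paths, and $Z=Z(0)$.

Suppose that $P(Z=z)>0$. By Fubini's theorem and analyticity, $Z(\cdot)\equiv z$ with positive probability. On that event $\nu$ is a multiple of Lebesgue measure, so by (1), $W$ is constant or everywhere nonpositive. Both events have probability zero. Thus $Z$ has no atoms, and in particular $Z>0$.

Finally, $\kappa*\nu$ is a constant multiple of a Gaussian average of $Z(\cdot)$. If $Z$ were bounded, then $W(0)\le\kappa*\nu(0)$ would be bounded above, which is false. $\square$

Define $\Psi(G)=N\int\phi\log(\phi/q_G)$.

**Lemma S5.** *Problem (1) has a solution almost surely. If $\hat G$ is the grid or exact NPMLE for independent $U_1,\dots,U_N\sim N(0,1)$, then $\Psi(\hat G)/a_N$ converges in distribution to $Z_1^\alpha+Z_2^\alpha$.*

*Proof.* Write $f=f_{\hat G}$ and $g=g_{\hat G}$, and put
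$$b=\sqrt{2L},\qquad t_*=\frac{v_*}{\alpha\rho}=\Big(\frac{nL}{2n+1}\Big)^{1/2},\qquad\ell=L^{1/4},\qquad\sigma(u)=N^{-1/2}e^{u^2/4}.$$
Note that $t_*+\ell<b/2$. We work on the high-probability event where (S3) holds and the range of the data contains $[-b/2,b/2]$ and is contained in $[-b,b]$.

*Step 1: preliminary bounds.* By (S8) with $G_\circ=\delta_0$,
$$|f(u)-1|+|f'(u)|+\int t^2e^{tu-t^2/2}\,d\hat G\le\Lambda\sigma(u)\qquad(|u|\le b). \tag{S12}$$
Integrating the last term against $\phi$ over $[-b,b]$ gives $\int t^2d\hat G\le\Lambda N^{-1/2}$. Jensen's inequality then gives $f,g\ge1/2$ on $I$. Moreover, the part of $\hat G$ on $[-1,1]$ contributes $1+O(N^{-1/4+o(1)})$ to each of $f$ and $g$, uniformly on $I$.

Let $d\tilde\nu=\sqrt Ne^{t^2/2}d\hat G$. The last term of (S12), at $u=2x$, gives
$$\int t^2e^{-(t-x)^2}d\tilde\nu\le\Lambda\qquad(|x|\le b/2).$$
Let $\nu_N$ be the restriction of $\tilde\nu$ to $[t_*-\ell,t_*+\ell]$, translated to $[-\ell,\ell]$. Its total mass is at most $\Lambda$. Using the last display at $t_*\pm\ell$, we also get
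$$\int_{|t|>1,\ |t-t_*|>\ell}e^{-(t-t_*-x)^2}d\tilde\nu\le\Lambda e^{-\ell^2/4}\qquad(|x|\le\ell/2).$$
For such $x$ we have $\sigma(2t_*+2x)=N^{-1/(4n+2)+o(1)}$, and $1/(4n+2)<1/4$. Completing squares therefore gives, uniformly,
$$f(2t_*+2x)-1=\sigma(2t_*+2x)\Big\{\int e^{-(s-x)^2}d\nu_N(s)+o(1)\Big\}\qquad(|x|\le\ell/2), \tag{S13}$$
$$g(v_*+x)-1=e^{(2v_*x+x^2)/(2\alpha)}\Big\{\int e^{-(1+\rho^2)\{s-x/(\alpha\rho)\}^2/2}d\nu_N(s)+o(1)\Big\}\qquad(|x|\le1). \tag{S14}$$

*Step 2: the optimality conditions.* At every permitted location $t$ we have $\sum_je^{tU_j-t^2/2}/f(U_j)\le N$, with equality on the support of $\hat G$. We separate a fluctuation term from a fitted term, as do Han, Shen and Wu (2026). With $t=t_*+s$, the condition becomes $W_N(s)\le\Gamma_N(s)$, where
$$W_N(s)=\frac1{\sqrt N}\sum_j\big(e^{tU_j-t^2}-e^{-t^2/2}\big),\qquad\Gamma_N(s)=\frac1{\sqrt{2\pi}}\int e^{-(u-2t)^2/4}\eta(u)\,d\lambda_N(u).$$
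Here $\eta=(1-1/f)/\sigma$ and $\lambda_N=\sum_j\delta_{U_j}/\{N\phi(U_j)\}$. By Step 1, $|\eta|+|\eta'|\le\Lambda$ on $[-b,b]$. The mean of $\lambda_N$ is Lebesgue measure.

We claim that
$$\sup_{|s|\le\ell/4}|\Gamma_N(s)-\kappa*\nu_N(s)|=o_P(1). \tag{S15}$$
The region $|u-2t_*|>\ell$ contributes at most $\Lambda\int_{|u-2t_*|>\ell}e^{-(u-2t_*)^2/16}d\lambda_N$, which is $o_P(1)$ by Markov's inequality.

On the remaining interval $[u_0,u_1]$, let $A(u)=\lambda_N[u_0,u]-(u-u_0)$. Then $EA(u)^2\le\int_{u_0}^{u_1}(N\phi)^{-1}\le N^{-c}$. By integration by parts, replacing $\lambda_N$ with Lebesgue measure costs at most $\Lambda\{|A(u_1)|+\int_{u_0}^{u_1}|A|\}=o_P(1)$, uniformly in $s$.

On this interval also $\eta=(f-1)/\sigma+O(N^{-c})$. Insert (S13), and extend the integral to $\mathbb R$ at a cost of $\Lambda e^{-c\ell^2}$. The identity
$$\sqrt{2/\pi}\int e^{-(x-s)^2-(x-s')^2}dx=\kappa(s-s')$$
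now proves (S15).

*Step 3: convergence.* We have
$$E\big(e^{tU-t^2}e^{t'U-t'^2}\big)=\kappa(t-t'),\qquad E\big(\partial_te^{tU-t^2}\big)^2=1.$$
For bounded $s$ and $0<\epsilon<1/n$,
$$N^{-\epsilon/2}E\big(e^{tU-t^2}\big)^{2+\epsilon}=\exp\big[\tfrac\epsilon2\{(2+\epsilon)t^2-L\}\big]\to0.$$
By Lyapunov's theorem and Kolmogorov's tightness criterion, $W_N\Rightarrow W$ locally uniformly. The second-moment bounds and Sobolev's inequality also give $E\sup_{[i,i+1]}W_N^2\le C$ for all integers $i$.

By (S15) and equality on the support, with high probability
$$\nu_N[i,i+1]\le e^{1/2}\Big(1+\sup_{[i,i+1]}|W_N|\Big)\quad\text{whenever }[i,i+1]\subset[-\ell/4,\ell/4].$$
The rest of $\nu_N$ has mass at most $\Lambda$. It contributes $o(1)$ to Gaussian integrals centered in a bounded set, so we discard it. By Chebyshev's inequality, $\sup_i\nu_N[i,i+1]/(1+|i|)$ is then bounded in probability.

Hence $\nu_N$ is tight in the vague topology. Along any subsequence on which $(W_N,\nu_N)$ converges, Gaussian convolutions of $\nu_N$ converge jointly with it, locally uniformly. The grid spacing tends to zero, and every support point of a vague limit is a limit of support points. So every subsequential limit $(W,\nu)$ solves (1). This proves existence, and by Lemma S4 the whole sequence converges.

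The same argument applies near $-t_*$. The covariances between the two fluctuation processes tend to zero, so the two limits are independent.

*Step 4: computing $\Psi$.* Write $\Psi(\hat G)=N\int\vartheta(g-1)\phi$, where $\vartheta(z)=z-\log(1+z)$. For $z\ge-1/2$ we have $\vartheta(z)\le C\min(|z|,z^2)$. By (S9) with $B=0$, and by (S7), the set $\{v:\,||v|-v_*|>1/\ell\}$ contributes at most $\Lambda N^\gamma e^{-c\ell}=o(a_N)$.

Near $v_*$, substitute $v=v_*+y/v_*$. By (S14) and Step 3, uniformly for $|y|\le v_*/\ell$,
$$g(v)-1=e^{y/\alpha}\{Z_N+o_P(1)\},\qquad N\phi(v)=\{1+o(1)\}N^\gamma e^{-y}/\sqrt{2\pi},$$
where $Z_N=\int e^{-(1+\rho^2)s^2/2}d\nu_N\Rightarrow Z>0$. The function $\vartheta$ is increasing on $[0,\infty)$, and since $1<\alpha<2$,
$$\int_{\mathbb R}\vartheta(ze^{y/\alpha})e^{-y}dy=z^\alpha\int_0^\infty\frac{x^{1-\alpha}}{1+x}dx=\frac{\pi z^\alpha}{\sin\{\pi/(n+1)\}}.$$
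This window therefore contributes $a_N\{Z_N^\alpha+o_P(1)\}$. Adding the window at $-v_*$ completes the proof. $\square$

## S4. Proofs of Theorems 1 and 2

Let $B=B(G^1)$ and $\Psi^k=\Psi(\hat G^k)$. The plug-in log-likelihood ratio is $S^1-S^0$, where
$$S^k=\sum_j\log g_{\hat G^k}(V_j^k)-\sum_j\log f_{\hat G^k}(U_j^k).$$
We work on the event of Lemma S1.

*Proof of Theorem 1(a).* Under either label, the average density $w$ of each sample $(U_j^k)$ or $(V_j^k)$ has the form in (S6). So $NH^2(w,\phi)\le B$.

Let $\psi=\log g_{\hat G^k}$. Since $w\le2\phi+2(\sqrt w-\sqrt\phi)^2$, (S1) gives
$$N\int\psi^2(w+\phi)\le\Lambda(1+B+\Psi^k).$$
By Cauchy–Schwarz, $N|\int\psi(w-\phi)|\le\Lambda\{B(1+B+\Psi^k)\}^{1/2}$. The same bounds hold for $\log f_{\hat G^k}$, with $\Psi^k$ replaced by $N\int\phi\log(\phi/p_{\hat G^k})$. This last quantity is at most $\Lambda(1+B)$, by (S1), (S3) and (S6). Now (S4) yields
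$$|S^k+\Psi^k|\le\Lambda\{(1+B)(1+B+\Psi^k)\}^{1/2}\le(a_N+\Psi^k)/L.$$
The last step uses (S5) and holds if the constant in the hypothesis is large enough.

Thus $\hat Y_{\rm plug}=\mathbf 1\{\Psi^0>\Psi^1\}$ unless $|\Psi^0-\Psi^1|\le4(a_N+\Psi^0)/L$. The variable $\Psi^0/a_N$ is independent of $\Psi^1$, and by Lemmas S4 and S5 it converges to a law without atoms. So the exceptional event has probability tending to zero. Since $(\Psi^0,\Psi^1)$ is independent of $Y$, the error rate tends to $1/2$. $\square$

*Proof of Theorem 1(b).* Let $E_N=\sum_kNH^2(q_{\hat G^k},q_{G^k})$. By (S3), (S5) and (S10),
$$E_N\le\Lambda(N^\gamma+\sqrt{JN^\gamma}).$$
Given $Y=y$, (S1), (S3) and (S4) show that
$$\sum_j\log(\pi^y_{\hat F}/\pi_F^y)(\omega_j)\ge-\Lambda(1+E_N).$$
By (S2) and the triangle inequality,
$$\sum_j\log(\pi^{1-y}_{\hat F}/\pi_F^y)(\omega_j)\le-J/2+E_N+CL^2.$$
If $J\ge N^\gamma L^C$ with $C$ large, the first sum exceeds the second, and the rule is correct. $\square$

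*Proof of Theorem 2.* Here $J=2N(1-e^{-\Delta^2/(8N)})$. By Theorem 1(b), we may assume that $\Delta^2\le\Lambda N^\gamma$.

When evaluating the class $k$ predictive density, subtract $\mu^k$ from the class $k$ training vectors and from $X$. The NPMLE is translation equivariant, so the log predictive density is $\sum_j\log\phi(X_j-\mu_j^k)+\tilde S^k$. Tildes refer to the centered data. The estimates $\tilde G^0,\tilde G^1$ are independent NPMLEs of pure noise.

The $\tilde V_j^k$ have density $w=\phi_a$ with $|a|\le\Delta/\sqrt N$, so $|w-\phi|\le\Lambda\Delta N^{-1/2}\phi$ on $I$. By (S9) and Step 1 of Lemma S5, $|\log g_{\tilde G^k}|\phi\le\Lambda m\le\Lambda N^{-1/2}$ on $I$. Therefore
$$N\Big|\int(w-\phi)\log g_{\tilde G^k}\Big|\le\Lambda(1+\Delta).$$
Together with (S1), (S3), (S4) and (S10), this gives $\tilde S^k=-\Psi(\tilde G^k)+O_P(\Lambda N^{\gamma/2})$. The Gaussian terms differ by $(2Y-1)\Delta^2/2+O_P(\Delta)$. So the log-likelihood ratio is
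$$\Psi(\tilde G^0)-\Psi(\tilde G^1)+(2Y-1)\Delta^2/2+o_P(a_N).$$
Lemmas S4 and S5 give the formula. The final assertion follows because $Z$ is unbounded. $\square$

## S5. Proof of Theorem 3

We first show that if two replicates are nearly independent, then they are nearly Gaussian, with a linear rate.

**Lemma S6.** *For every prior $F$, $\ \inf_aH(P_F^1,\phi_a)\le CH(P_F^2,P_F^1\otimes P_F^1)$, where $C$ is absolute.*

*Proof.* Call the distance on the right $h$; we may assume it is small. Let $\mu,\mu'\sim F$ be independent. The mean of $e^{-(x_1-x_2)^2/2}$ is $3^{-1/2}$ under $P_F^2$ and $3^{-1/2}Ee^{-(\mu-\mu')^2/6}$ under the product. Hence $E\min\{(\mu-a)^2,1\}\le Ch$ for some $a$. It follows that the median of $P_F^1$ is within $C\sqrt h$ of $a$. After translating the median to zero,
$$E\min(\mu^2,1)\le Ch,\qquad E\Phi(\mu)=1/2.$$

Consider the curve $\zeta(\mu)=\Phi(-\mu)\phi(\cdot-\mu)$ in $L^2\{(0,\infty),dx/\phi(x)\}$. It is smooth, and $\|\zeta(\mu)\|^2=\Phi(-\mu)^2e^{\mu^2}\Phi(2\mu)\le1$. Therefore
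$$\big\|\zeta(\mu)-\zeta(0)-\sqrt{2\pi}\{\Phi(\mu)-1/2\}\zeta'(0)\big\|\le C\min(\mu^2,1).$$
Taking expectations shows that $\bar p=E\zeta(\mu)$ satisfies $\|\bar p-\phi/2\|\le Ch$. Hence $\int_0^\infty(\sqrt{\bar p}-\sqrt{\phi/2})^2\le Ch^2$.

On the other hand, $\bar p(x)=\int_{x'<0}P_F^2(x',x)\,dx'$. Data processing gives $\int_0^\infty(\sqrt{\bar p}-\sqrt{P_F^1/2})^2\le h^2$. Combine the two bounds, and repeat the argument on $(-\infty,0)$. $\square$

*Proof of Theorem 3(a).* We claim that for every pair of priors $F'$,
$$NH^2(\pi_F^y,\pi_{F'}^{1-y})\ge cD. \tag{S16}$$
By symmetry take $y=0$. Let $h=H(\pi_F^0,\pi_{F'}^1)$, and write $\approx$ for Hellinger distance at most $Ch$.

The $(x^0,x)$ marginals give $P_{F^0}^{n+1}\approx P^n_{F'^0}\otimes P^1_{F'^1}$. Taking further marginals, we obtain
$$P_{F^0}^{n+1}\approx P_{F^0}^n\otimes P_{F^0}^1,\qquad P_{F^0}^2\approx P_{F^0}^1\otimes P_{F^0}^1.$$
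By Lemma S6, $P_{F^0}^1\approx\phi_a$ for some $a$. Lemma S2 then gives $P_{F^0}^{n+1}\approx\phi_a^{\otimes(n+1)}$.

The $(x^1,x)$ marginals now give $P_{F'^1}^{n+1}\approx P_{F^1}^n\otimes\phi_a\approx P_{F'^1}^n\otimes\phi_a$. By Lemma S2 again, $P_{F^1}^n\approx P_{F'^1}^n\approx\phi_a^{\otimes n}$. So $\pi_F^0\approx\pi_{(a)}$, which proves (S16).

With high probability, the maximized log-likelihood under the true label $y$ is at least $\sum_j\log\pi_F^y(\omega_j)-CL$. By (S2) and (S16), under the other label it is at most $\sum_j\log\pi_F^y(\omega_j)-cD+CL^2$. The result follows. $\square$

*Proof of Theorem 3(b).* Choose $y$ and $a$ so that $h=H(\pi_F^y,\pi_{(a)})$ satisfies $Nh^2\le D+o(1)$. Comparing the means of $e^{-(x-a)^2/2}$ for one training observation gives
$$\int\min\{(\mu-a)^2,1\}\,dF^k=O(N^{-1/2}),\qquad k=0,1.$$
Both priors therefore put mass $1-o(1)$ within $N^{-1/5}$ of $a$. Hence $\pi_F^y\ge\pi_{(a)}/2$ on the cube $\mathcal C=[a-L,a+L]^{2n+1}$. Since also $\pi_F^y(\mathcal C^c)\le2h^2+2\pi_{(a)}(\mathcal C^c)$,
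$$\int_{\mathcal C}\frac{\pi_{(a)}^2}{\pi_F^y}=\int_{\mathcal C}\frac{(\pi_{(a)}-\pi_F^y)^2}{\pi_F^y}+2\pi_{(a)}(\mathcal C)-\pi_F^y(\mathcal C)\le6h^2+1+2h^2.$$
Under $\pi_{(a)}^{\otimes N}$, a symmetric rule answers $1-y$ with probability $1/2$, and all $\omega_j$ lie in $\mathcal C$ with high probability. By Cauchy–Schwarz,
$$\{1/2-o(1)\}^2\le P(\hat Y\ne y\mid Y=y)\,e^{8Nh^2}.$$
Since $P(Y=y)=1/2$, the theorem follows. $\square$

## References

Anderson, T. W. (1958). *An Introduction to Multivariate Statistical Analysis.* Wiley.

Bickel, P. J. and Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift.*

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60.

Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). *Schrödinger Operators.* Springer.

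Dicker, L. H. and Zhao, S. D. (2014). Nonparametric empirical Bayes and maximum likelihood estimation for high-dimensional data analysis. arXiv:1407.2635.

Dicker, L. H. and Zhao, S. D. (2016). High-dimensional classification via nonparametric empirical Bayes and maximum likelihood inference. *Biometrika* 103, 21–34.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Feng, L. and Dicker, L. H. (2016). Approximate nonparametric maximum likelihood inference for mixture models via convex optimization. arXiv:1606.02011.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Gutman, M. (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inform. Theory* 35.

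Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer.*

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Sparse classification boundaries. arXiv:0903.4807.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Jiang, W. and Zhang, C.-H. (2019). Rate of divergence of the nonparametric likelihood ratio test for Gaussian mixtures. *Bernoulli* 25.

Kim, J., Park, H. and Park, J. (2022). High dimensional discriminant rules with shrinkage estimators of the covariance matrix and mean vector. arXiv:2211.15063.

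Koenker, R. and Mizera, I. (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. *J. Amer. Statist. Assoc.* 109.

Ouyang, Y. and Liang, F. (2017). An empirical Bayes approach for high dimensional classification. arXiv:1702.05056.

Park, H., Baek, S. and Park, J. (2022). High-dimensional linear discriminant analysis using nonparametric methods. *J. Multivariate Anal.* 188.

Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Stat. Soc. B* 87.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
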